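# Wedge Features for Relative Positional Encodings: Dimension Linear in the Fourier Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear attention can use a relative positional encoding (RPE) once the RPE mask has been approximated entrywise by a low-rank matrix. On $L$ tokens, random Fourier features and Johnson–Lindenstrauss projections achieve constant error with rank $O(c^2\log L)$, where $c$ is the $L^1$ norm of the Fourier transform of the RPE function. We show that on long inputs the square is unnecessary. For every bounded RPE function with integrable Fourier transform, on sequences or in $\mathbb R^\ell$, we construct data-independent *wedge features* of dimension $O(c\log L)$ plus a term independent of $L$. Up to a factor $\log c$ and a constant factor in the accuracy, we prove that no low-rank method does better, whatever the function. Random Fourier features need order $c^2\log L$ for every sampling density and every choice of weights. The same arguments show that the approximate rank of a direct sum of $M$ copies of a matrix grows like $\gamma_2\log M$ rather than $\gamma_2^2\log M$, where $\gamma_2$ is its approximate factorization norm.

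## 1 INTRODUCTION

Kernelized attention avoids the quadratic cost of a Transformer layer by never forming the $L\times L$ attention matrix [9]. An RPE adds a mask $\mathbf N=[f(x_i-x_j)]$ to the attention logits, where $x_i$ is the position of token $i$. This mask must not be formed either.

The FourierLearner-Transformer (FLT) of Choromanski et al. [10] approximates $\mathbf N$ by a product of two $L\times r$ matrices and appends the factors to the queries and keys. If $g$ is the Fourier transform of $f$ and $c=\|g\|_1$, then
$$r=O\!\left(c^2\varepsilon^{-2}\log L\right)\tag{1}$$
random Fourier features give entrywise error $\varepsilon$. FLT does not require $f$ to be positive definite, and this is where $c$ matters. A positive definite function has $c=\|f\|_\infty$. A sharp window of radius $v$ on $\mathbb Z$ has $c\asymp\log v$, and a table of $v$ signs can have $c\asymp\sqrt v$.

There are good reasons to expect (1) to be optimal. The factor $c^2$ is necessary because bounded matrices of rank $r$ have factorization norm $O(\sqrt r)$ [18]. The factor $\log L$ is necessary because distant tokens produce a near-identity submatrix [2]. We show that the two costs nevertheless do not multiply. The quadratic cost is paid once, and each further doubling of $L$ costs only about $c$ dimensions.

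Our contributions, for a fixed accuracy, are the following.

- We introduce wedge features, which have dimension $O(c\log L)+r_0$ with $r_0$ independent of $L$. A variant has leading term $c^{1+\eta}\log L$, for any $\eta>0$, and $r_0$ polynomial in $c$ (Theorem 4.3).
- We prove a lower bound for all low-rank approximations, including learned and data-dependent ones. It holds for each individual $f$ and matches up to a factor $\log c$ (Theorem 4.5). It comes from a direct sum theorem for approximate rank (Theorem 4.4).
- We prove that random Fourier features cannot avoid the factor $c^2$ (Theorem 4.6).
- For the local RPE of [10] with radius $v$ on $\mathbb Z^\ell$, we obtain the optimal dimension $(\log v)^{\ell+o(1)}\log L$ whenever $\log L=(\log v)^{\omega(1)}$. The exponent in (1) is $2\ell$ (Corollary 4.7).

These are asymptotic results with large constants. We do not claim a speedup at present context lengths.

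## 2 RELATED WORKS

**Linear attention with RPE.** Stochastic positional encodings [19] and FLT [10] use random features for the mask. Signed Fourier features for indefinite kernels are studied in [27]. Other methods use Toeplitz structure [20] or sparse graph features [25]. These do not approximate the mask by a low-rank matrix, so our lower bounds do not apply to them.

**Approximate rank.** The general upper bound for an $L\times L$ matrix is $O(\gamma_2^2\varepsilon^{-2}\log L)$ [26]; see also [4], and [7] for function-generated matrices and attention. Its worst-case optimality is the subject of the Johnson–Lindenstrauss lower bounds [3, 17]. Those hard instances change with $L$, whereas an RPE function stays fixed as the input grows. Alon [2] proved the logarithmic lower bound for the identity matrix. Theorem 4.4 extends it, for fixed accuracy, to direct sums of an arbitrary block. We know of no earlier bound with a subquadratic dependence on $\gamma_2$ in the coefficient of $\log L$.

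**Sources of the techniques.** Identity (3) below is the standard anticommutation relation for fermions. The same wedge maps appear in Koszul flattenings [16] and in work on Grothendieck-type inequalities [13]. Confining unwanted terms to a small subspace is the principle of interference alignment [8]. Malykhin [21, 22], building on Alman and Williams [1], showed that low-rank approximation can be much easier in $L^1$ than in $L^2$. This suggested Definition 4.1, and our splitting of a tensor power in Appendix A.1 follows the pattern of such non-rigidity proofs. Shifted grids go back to [14]. The main tool in our lower bound is Pisier's theorem on regular ellipsoids [24].

## 3 PRELIMINARIES

**RPE masks.** Positions lie in $G=\mathbb R^\ell$ or $G=\mathbb Z^\ell$. Frequencies lie in $\mathbb R^\ell$ or $[0,1)^\ell$ respectively. For integrable $g$, let $\check g(z)=\int e^{2\pi\mathrm i\xi^\top z}g(\xi)\,d\xi$.

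**Definition 3.1.** A *decaying RPE function* is a continuous $f:G\to[-1,1]$ that vanishes at infinity. Its mask on positions $x_1,\dots,x_L$ is $\mathbf N=[f(x_i-x_j)]_{i,j\in[L]}$. Its *approximate Fourier norm* is
$$c_\varepsilon(f)=\inf\{\|g\|_1:\ \|f-\operatorname{Re}\check g\|_\infty\le\varepsilon\}.$$

This is finite for every $\varepsilon>0$. After scaling, every function covered by (1) is a decaying RPE function, by the Riemann–Lebesgue lemma.

For a real matrix $\mathbf A$, the factorization norm $\gamma_2(\mathbf A)$ is the least $\gamma$ such that $\mathbf A_{xy}=\mathbf p_x^\top\mathbf q_y$ for vectors of norm at most $\sqrt\gamma$. We write $\operatorname{rank}_\varepsilon(\mathbf A)$ and $\gamma_2^\varepsilon(\mathbf A)$ for the least rank and the least factorization norm of a matrix $\mathbf A'$ with $\|\mathbf A-\mathbf A'\|_{\max}\le\varepsilon$. The optimal feature dimension is
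$$r_\varepsilon(f,L)=\max_{x_1,\dots,x_L\in G}\operatorname{rank}_\varepsilon(\mathbf N).$$
An entrywise error $\varepsilon$ in the mask changes each softmax weight by a factor in $[e^{-2\varepsilon},e^{2\varepsilon}]$, for all queries and keys.

**Fourier features.** Let $f=\operatorname{Re}\check g$ and $c=\|g\|_1>0$. Draw $\xi$ with density $|g|/c$, and independently draw $\vartheta$ uniformly from $[0,2\pi)$. Then
$$\varphi(x)=\sqrt{2c}\cos\!\big(2\pi\xi^\top x+\vartheta+\arg g(\xi)\big),\qquad \psi(y)=\sqrt{2c}\cos\!\big(2\pi\xi^\top y+\vartheta\big)\tag{2}$$
satisfy $\mathbb E[\varphi(x)\psi(y)]=f(x-y)$.

**Normalized traces.** For a $D\times D$ matrix let $\tau=\frac1D\operatorname{tr}$. For a matrix $\mathbf Z$ with $D$ columns let
$$\|\mathbf Z\|_{\tau,2}=\tau(\mathbf Z^\top\mathbf Z)^{1/2},\qquad \|\mathbf Z\|_{\tau,1}=\tau\big((\mathbf Z^\top\mathbf Z)^{1/2}\big).$$
Hölder's inequality gives $\|\mathbf Y^\top\mathbf Z\|_{\tau,1}\le\|\mathbf Y\|_{\tau,2}\|\mathbf Z\|_{\tau,2}$ and $|\tau(\mathbf J\mathbf Z)|\le\|\mathbf J\|_{\tau,1}\|\mathbf Z\|_{\rm op}$.

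Throughout, $C$ denotes an absolute constant and $C_\eta$ a constant depending only on $\eta$. Their values may change between occurrences.

## 4 METHOD

### 4.1 Wedge features

Let $\Lambda^k$ be the $k$-th exterior power of $\mathbb R^m$, with its orthonormal basis indexed by the $k$-subsets of $[m]$. Put $\theta=k/m$. For $\mathbf p\in\mathbb R^m$, let $\mathbf W(\mathbf p):\Lambda^k\to\Lambda^{k+1}$ be the map $\omega\mapsto\mathbf p\wedge\omega$. Let $\mathbf B(\mathbf p):\Lambda^k\to\Lambda^{k-1}$ be contraction with $\mathbf p$, which is the adjoint of wedging. Then
$$\mathbf W(\mathbf p)^\top\mathbf W(\mathbf q)=(\mathbf p^\top\mathbf q)\,\mathbf I-\mathbf B(\mathbf q)^\top\mathbf B(\mathbf p),\qquad \tau\big(\mathbf B(\mathbf q)^\top\mathbf B(\mathbf p)\big)=\theta\,\mathbf p^\top\mathbf q.\tag{3}$$
By bilinearity it suffices to check these on basis vectors, where the second says that a fraction $\theta$ of the $k$-subsets contain a given element. Also
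$$\frac{\dim\Lambda^{k+1}}{\dim\Lambda^k}=\frac{m-k}{k+1}\le\frac1\theta-1 .$$

Thus, with about $1/\theta$ rows per column, wedge maps represent inner products of unit vectors with error $\theta$ in normalized trace norm. A random projection to $1/\theta$ dimensions has error about $\sqrt\theta$. This is the source of the quadratic gain. The next definition records what we need from it.

**Definition 4.1 (Lift).** Let $X$ be finite and $\mathbf A\in[-1,1]^{X\times X}$. A *$(\rho,D,\sigma,\beta)$-lift* of $\mathbf A$ consists of matrices $\mathbf U_x,\mathbf V_y$ of a common shape, with $D$ columns and at most $\rho D$ rows, such that for all $x,y\in X$:

1. $|\tau(\mathbf U_x^\top\mathbf V_y)-\mathbf A_{xy}|\le\beta$;
2. $\mathbf U_x^\top\mathbf V_y=\mathbf R_{xy}+\mathbf J_{xy}$, where $\|\mathbf R_{xy}\|_{\tau,2}\le\sigma$ and $\|\mathbf J_{xy}\|_{\tau,1}\le\beta$.

**Theorem 4.2 (Existence of lifts).** *Let $|X|=n$ and $\mathbf A\in[-1,1]^{X\times X}$. Suppose $\mathbf A_{xy}=\mathbb E[\varphi(x)\psi(y)]$ for real random functions bounded in absolute value by $\sqrt b$. Let $0<\beta\le\min(1,b)$.*

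*(a) $\mathbf A$ has a $(\lceil b/\beta\rceil,D,4,\beta)$-lift, where $D$ depends only on $b,\beta,n$.*

*(b) For every $\eta>0$, $\mathbf A$ has a $(\rho,D,\sigma,\beta)$-lift with $\sigma\ge1$ and*
$$\rho\sigma^2\le C_\eta(b/\beta)^{1+\eta},\qquad D\le C_\eta(b/\beta)^{C_\eta}\log(2n).$$

*In both cases $\|\mathbf U_x\|_{\tau,2}^2\le b$ and $\|\mathbf V_y\|_{\tau,2}^2\le b$.*

We lift the mask on one bounded cell only. Given a decaying RPE function $f$ and $\beta\in(0,1]$, fix the following *local data*:

- an integer $w\ge1$ such that $|f(z)|\le\beta$ whenever $\|z\|_\infty\ge w$;
- the number $S=\lceil\ell/\beta\rceil$ and the cell $Q=[0,Sw)^\ell\cap G$;
- a finite set $X\subseteq Q$ and a rounding map $\pi:Q\to X$ with $|f(x-y)-f(\pi x-\pi y)|\le\beta$ for all $x,y\in Q$.

The rounding map exists by uniform continuity. Write $n=|X|$. On $\mathbb Z^\ell$ we can take $n=(Sw)^\ell$. If $f$ is $\lambda$-Lipschitz on $(\mathbb R^\ell,\|\cdot\|_\infty)$, we can take $n=\lceil Sw\lambda/\beta\rceil^\ell$. None of these data depend on $L$.

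> **Algorithm 1: Wedge features**
>
> **Input:** local data; a lift of $[f(x-y)]_{x,y\in X}$; an integer $D'\ge D$; positions $x_1,\dots,x_L$.
>
> 1. For each position $x$ and each $s\in\{0,\dots,S-1\}$, write $x=sw\mathbf 1+Sw\,a_s(x)+z_s(x)$ with $a_s(x)\in\mathbb Z^\ell$ and $z_s(x)\in Q$. Put $\bar x_s=\pi(z_s(x))$.
> 2. For each pair $(s,a)$, independently draw a uniformly random $D\times D'$ matrix $\mathbf O_{s,a}$ with orthonormal rows.
> 3. Flatten and concatenate:
> $$\Phi(x)=\tfrac1{\sqrt{SD}}\big(\mathbf U_{\bar x_s}\mathbf O_{s,a_s(x)}\big)_s,\qquad \Psi(y)=\tfrac1{\sqrt{SD}}\big(\mathbf V_{\bar y_s}\mathbf O_{s,a_s(y)}\big)_s .$$
>
> **Output:** the factors of $\widehat{\mathbf N}=[\Phi(x_i)^\top\Psi(x_j)]$, to be appended to the queries and keys as in FLT.

The matrices $\mathbf O_{s,a}$ serve as tags for the cells. When two tokens share a cell, their tags cancel exactly. When they do not, the term $\mathbf J$ is small for every value of the tags. Only the term $\mathbf R$ needs a union bound over pairs of tokens, and in Theorem 4.2(a) its size does not depend on $c$.

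### 4.2 Theoretical analysis of wedge features

All proofs are given in Appendix A.

**Theorem 4.3 (Uniform approximation).** *Let $f=\operatorname{Re}\check g$ with $\|f\|_\infty\le1$ and $c=\|g\|_1$. Let $\varepsilon,\delta\in(0,1)$ and $\eta>0$, and fix local data for $\beta=\varepsilon/4$. For every $L$ there are random maps $\Phi,\Psi:G\to\mathbb R^r$, with squared norms at most $2c$, such that for any $L$ positions*
$$\mathbb P\big(\|\mathbf N-\widehat{\mathbf N}\|_{\max}\le\varepsilon\big)\ge1-\delta .$$
*The maps can be chosen to satisfy either one of the bounds*

*(a) $\displaystyle r\le C\,\frac{c}{\varepsilon^3}\log\frac{2L}\delta+r_0(c,\varepsilon,\ell,n)$;*

*(b) $\displaystyle r\le \frac{C_\eta}{\varepsilon^2}\Big(\frac c\varepsilon\Big)^{1+\eta}\log\frac{2L}\delta+\frac{C_\eta\ell}{\varepsilon}\Big(\frac c\varepsilon\Big)^{C_\eta}\log^2(2n)$.*

The norm bound is the same as for Fourier features. This matters because the variance of the subsequent softmax approximation grows with the norms of the appended vectors.

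Far-apart copies of a configuration have a nearly block-diagonal mask. Optimality therefore reduces to a question about direct sums.

**Theorem 4.4 (Direct sum theorem).** *Let $\mathbf A\in[-1,1]^{n\times n}$, $0<\varepsilon\le1$ and $M>16n^4$. Then*
$$\frac{\gamma_2^{4\varepsilon}(\mathbf A)}{C\log\big(2+\gamma_2^{4\varepsilon}(\mathbf A)\big)}\,\log M\ \le\ \operatorname{rank}_\varepsilon(\mathbf I_M\otimes\mathbf A)\ \le\ \frac{C\,\gamma_2^{\varepsilon/2}(\mathbf A)}{\varepsilon^3}\,\log M+r_0(\mathbf A,\varepsilon).$$

For an $n\times n$ Hadamard matrix and $\varepsilon=1/8$, the coefficient of $\log M$ is thus $\sqrt n$ up to a logarithmic factor, although a single copy has approximate rank $\Omega(n)$.

**Theorem 4.5 (Optimal dimension of a decaying RPE).** *For every decaying RPE function $f$ and every $0<\varepsilon\le1/2$,*
$$\frac{c_{5\varepsilon}(f)}{C\log(2+c_{5\varepsilon}(f))}\le\liminf_{L\to\infty}\frac{r_\varepsilon(f,L)}{\log L}\le\limsup_{L\to\infty}\frac{r_\varepsilon(f,L)}{\log L}\le\frac{C\,c_{\varepsilon/2}(f)}{\varepsilon^3}.$$

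A sharper analysis of FLT could not have given this rate.

**Theorem 4.6 (Random Fourier features are quadratic).** *Let $f$ be a decaying RPE function with $c_{2\varepsilon}(f)>12\varepsilon>0$, and let $L\ge L_0(f,\varepsilon)$. Let the frequencies $\xi_1,\dots,\xi_r$ have any joint density, and let $\mu_1,\dots,\mu_r\in\mathbb C$ be measurable functions of them. Put*
$$\tilde f(z)=\operatorname{Re}\sum_{j=1}^r\mu_je^{2\pi\mathrm i\xi_j^\top z}.$$
*Suppose that for every choice of $L$ positions, the mask of $\tilde f$ is entrywise within $\varepsilon$ of the mask of $f$ with probability at least $1/2$. Then*
$$r\ge \frac{c_{2\varepsilon}(f)^2}{C\varepsilon^2}\log L .$$

### 4.3 Consequences for particular RPEs

**Local RPEs.** Let $f_v(z)=\mathbb I[\|z\|_\infty\le v]$ on $\mathbb Z^\ell$.

**Corollary 4.7.** *Fix $\ell$, $0<\varepsilon\le2^{-\ell-3}$ and $\eta>0$. For all $v\ge3$ and $L\ge34v^{5\ell}$,*
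$$\Omega\Big(\frac{(\log v)^\ell}{\log\log v}\log L\Big)\le r_\varepsilon(f_v,L)\le O\big((\log v)^{\ell+\eta}\log L+(\log v)^{O(1)}\big).$$
*Moreover $c_{2\varepsilon}(f_v)=\Theta((\log v)^\ell)$. The implied constants depend only on $\ell,\varepsilon,\eta$.*

By Theorem 4.6, random Fourier features need dimension $\Omega((\log v)^{2\ell}\log L)$ for the same masks when $v$ is large and $L\ge L_0(f_v,\varepsilon)$.

**Learned tables.** Let $f:\mathbb Z\to[-1,1]$ be supported on $[-v,v]$. Parseval's identity gives $c\le\sqrt{2v+1}$. For fixed accuracy, the leading term of the dimension is therefore $O(\sqrt v\log L)$, compared with $O(v\log L)$ in (1).

**Positive definite kernels.** Here $c=f(0)\le1$, and (1) is the better bound. Wedge features gain when $c\gg1/\varepsilon$.

## 5 CONCLUSIONS

For fixed accuracy, the asymptotic cost of doubling the context of a decaying RPE is its approximate Fourier norm, up to a logarithmic factor. Random Fourier features pay the square of this norm. Wedge features attain the linear rate from the same Fourier samples, by replacing their inner products with products of wedge maps.

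## A OMITTED THEORETICAL RESULTS AND PROOFS

### A.1 Construction of lifts

**Proof of Theorem 4.2(a).** Put $\rho=\lceil b/\beta\rceil$ and $\theta=1/(\rho+1)\le1/2$. Let $m$ be the least multiple of $\rho+1$ with $m\ge2b^2\beta^{-2}\log(4n^2)$, and let $k=\theta m$. Take $m$ independent copies of $(\varphi,\psi)$ and set
$$\mathbf p_x=m^{-1/2}(\varphi_i(x))_{i\le m},\qquad \mathbf q_y=m^{-1/2}(\psi_i(y))_{i\le m}.$$
These vectors have norm at most $\sqrt b$. By Hoeffding's inequality and a union bound, some realization has $|\mathbf p_x^\top\mathbf q_y-\mathbf A_{xy}|\le\beta$ for all $x,y$. Fix it and define
$$\mathbf U_x=(1-\theta)^{-1/2}\,\mathbf W(\mathbf p_x),\qquad \mathbf V_y=(1-\theta)^{-1/2}\,\mathbf W(\mathbf q_y).$$

These matrices have $D=\binom mk$ columns and at most $\rho D$ rows. By (3), $\tau(\mathbf U_x^\top\mathbf V_y)=\mathbf p_x^\top\mathbf q_y$ and $\|\mathbf U_x\|_{\tau,2}=\|\mathbf p_x\|$, and likewise for $\mathbf V_y$. Again by (3), the product splits into
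$$\mathbf R_{xy}=\frac{\mathbf p_x^\top\mathbf q_y}{1-\theta}\,\mathbf I,\qquad \mathbf J_{xy}=-\frac{\mathbf B(\mathbf q_y)^\top\mathbf B(\mathbf p_x)}{1-\theta}.$$
We have $\|\mathbf R_{xy}\|_{\tau,2}\le2(1+\beta)\le4$. Since $\|\mathbf B(\mathbf p)\|_{\tau,2}^2=\theta\|\mathbf p\|^2$, Hölder's inequality gives $\|\mathbf J_{xy}\|_{\tau,1}\le\theta b/(1-\theta)=b/\rho\le\beta$. ∎

**Proof of Theorem 4.2(b).** We replace one large exterior power by a tensor product of exterior powers of constant size. Multiplying $\varphi$ and $\psi$ by a common random sign, we may assume that both have mean zero.

Fix an integer $h\ge4$ with $7/(h-3)\le\eta$. Put $\theta=2^{-h}$, $m=2^{2h^2}$ and $k=\theta m$. Let $t\ge1$ be the least integer with $2^{(h-3)t}\ge b/\beta$. Then
$$2^t\le2(b/\beta)^{1/(h-3)},\qquad b\le b/\beta\le2^{ht}.\tag{4}$$

Write $\mathbf W_i=\mathbf W(\mathbf e_i)$ and $\mathbf B_i=\mathbf B(\mathbf e_i)$. We have $\|\mathbf B_i\|_{\rm op}\le1$ and $\sum_i\mathbf B_i^\top\mathbf B_i=k\mathbf I$. Take independent copies $(\varphi_{\mathbf i},\psi_{\mathbf i})$ indexed by $\mathbf i\in[m]^t$, and set
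$$\mathbf U_x=\big((1-\theta)m\big)^{-t/2}\sum_{\mathbf i}\varphi_{\mathbf i}(x)\,\mathbf W_{i_1}\otimes\dots\otimes\mathbf W_{i_t}.$$
Define $\mathbf V_y$ in the same way from $\psi$. These matrices have at most $2^{ht}$ rows per column. By (3),
$$\tau(\mathbf U_x^\top\mathbf V_y)=m^{-t}\sum_{\mathbf i}\varphi_{\mathbf i}(x)\psi_{\mathbf i}(y).$$
This lies in $[-b,b]$ and has mean $\mathbf A_{xy}$. The same computation gives $\|\mathbf U_x\|_{\tau,2}^2,\|\mathbf V_y\|_{\tau,2}^2\le b$.

*Expansion.* Fix $x,y$. For $T\subseteq[t]$ and $\mathbf i\in[m]^T$, let $\mathbf B_{\mathbf i}$ act as $\mathbf B_{i_s}$ on each factor $s\in T$ and as the identity on the other factors. For $\mathbf u\in[m]^{[t]\setminus T}$ put
$$\mathbf Z_{\mathbf u}=m^{-|T|/2}\sum_{\mathbf i\in[m]^T}\varphi_{\mathbf i,\mathbf u}(x)\mathbf B_{\mathbf i},\qquad \mathbf Y_{\mathbf u}=m^{-|T|/2}\sum_{\mathbf i\in[m]^T}\psi_{\mathbf i,\mathbf u}(y)\mathbf B_{\mathbf i}.$$
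Applying (3) in each factor gives
$$\mathbf U_x^\top\mathbf V_y=(1-\theta)^{-t}\sum_{T\subseteq[t]}(-1)^{|T|}\mathbf P_T,\qquad \mathbf P_T=m^{-(t-|T|)}\sum_{\mathbf u}\mathbf Y_{\mathbf u}^\top\mathbf Z_{\mathbf u}.$$
Let $\mathbf J_{xy}$ collect the terms with $|T|\ge t-t/h$, and let $\mathbf R_{xy}$ collect the others. There are $2^t$ terms in all, and $(1-\theta)^{-t}\le2^t$.

*Large sets.* We have $\tau(\mathbf B_{\mathbf j}^\top\mathbf B_{\mathbf i})=\theta^{|T|}\,\mathbb I[\mathbf i=\mathbf j]$. Hence $\|\mathbf Y_{\mathbf u}\|_{\tau,2}^2$ and $\|\mathbf Z_{\mathbf u}\|_{\tau,2}^2$ are at most $b\theta^{|T|}$, and so is $\|\mathbf P_T\|_{\tau,1}$. For every realization, therefore,
$$\|\mathbf J_{xy}\|_{\tau,1}\le4^t\,b\,2^{-(h-1)t}\le\beta .$$

*Small sets.* Independence and centering give
$$\mathbb E\,\mathbf P_T=\mathbf A_{xy}\,m^{-|T|}\sum_{\mathbf i}\mathbf B_{\mathbf i}^\top\mathbf B_{\mathbf i}=\mathbf A_{xy}\theta^{|T|}\,\mathbf I.$$
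Expand $\tau(\mathbf Z_{\mathbf u}^\top\mathbf Y_{\mathbf u}\mathbf Y_{\mathbf u}^\top\mathbf Z_{\mathbf u})$ as a sum over four multi-indices. A term has mean zero if one of its multi-indices occurs only once. At most $3m^{2|T|}$ terms remain, each of absolute value at most $b^2m^{-2|T|}$. Thus $\mathbb E\|\mathbf Y_{\mathbf u}^\top\mathbf Z_{\mathbf u}\|_{\tau,2}^2\le3b^2$.

The summands of $\mathbf P_T$ are independent. When $t-|T|>t/h$, it follows from (4) that
$$\mathbb E\|\mathbf P_T\|_{\tau,2}^2\le1+3b^2m^{-t/h}=1+3b^22^{-2ht}\le4 .$$
By Minkowski's inequality, $\mathbb E\|\mathbf R_{xy}\|_{\tau,2}^2\le4\cdot16^t$. Also $\|\mathbf R_{xy}\|_{\tau,2}\le4^tbm^t$ for every realization, because $\|\mathbf P_T\|_{\rm op}\le bm^{|T|}$.

*All pairs at once.* Take the block-diagonal sum of $s$ independent copies of the construction. The quantities $\tau$, $\|\cdot\|_{\tau,1}$ and $\|\cdot\|_{\tau,2}^2$ become averages over the copies. By Hoeffding's inequality and (4), if $s=\lceil2^{C_\eta t}\log(2n)\rceil$, then some realization satisfies
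$$|\tau(\mathbf U_x^\top\mathbf V_y)-\mathbf A_{xy}|\le\beta,\qquad \|\mathbf R_{xy}\|_{\tau,2}^2\le5\cdot16^t$$
for all $n^2$ pairs. This is a lift with $\rho=2^{ht}$, $\sigma^2=5\cdot16^t$ and $D=s\binom mk^t$. The stated bounds follow from (4), since $(h+4)/(h-3)\le1+\eta$. ∎

### A.2 Uniform approximation of the RPE mask

**Lemma A.1.** *Let $D'\ge D$, and let $\mathbf O,\mathbf O'$ be independent uniformly random $D\times D'$ matrices with orthonormal rows. For every $D\times D$ matrix $\mathbf R$ and every real $\lambda$,*
$$\mathbb E\exp\big(\lambda\,\tau(\mathbf R\mathbf O'\mathbf O^\top)\big)\le\exp\Big(\frac{3\lambda^2\|\mathbf R\|_{\tau,2}^2}{2DD'}\Big).$$

**Proof.** Write a standard Gaussian $D\times D'$ matrix as $\boldsymbol\Gamma=\boldsymbol\Sigma\mathbf O$, where $\boldsymbol\Sigma=(\boldsymbol\Gamma\boldsymbol\Gamma^\top)^{1/2}$. By rotation invariance, $\mathbf O$ is uniform and independent of $\boldsymbol\Sigma$, and $\mathbb E\boldsymbol\Sigma=\kappa\mathbf I$ for some $\kappa>0$. We have
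$$\mathbb E\,\tau(\boldsymbol\Sigma^2)=D',\qquad \mathbb E\,\tau(\boldsymbol\Sigma^4)=D'(D+D'+1)\le3D'^2.$$
Hölder's inequality gives $D'^3\le\kappa^2\cdot3D'^2$, so $\kappa^2\ge D'/3$.

Since $\mathbf O=\mathbb E[\boldsymbol\Gamma\mid\mathbf O]/\kappa$, Jensen's inequality shows that for any fixed $\mathbf Z$,
$$\mathbb E\,e^{\lambda\langle\mathbf Z,\mathbf O\rangle}\le\mathbb E\,e^{\lambda\langle\mathbf Z,\boldsymbol\Gamma\rangle/\kappa}\le e^{3\lambda^2\|\mathbf Z\|_F^2/(2D')}.$$
Condition on $\mathbf O'$ and take $\mathbf Z=\mathbf R\mathbf O'/D$, for which $\|\mathbf Z\|_F^2=\|\mathbf R\|_{\tau,2}^2/D$. ∎

**Proof of Theorem 4.3.** If $c<\varepsilon$, then $\|f\|_\infty<\varepsilon$ and no features are needed. Otherwise apply Theorem 4.2 to $[f(x-y)]_{x,y\in X}$, using (2) with $b=2c$ and $\beta=\varepsilon/4$. Run Algorithm 1 with the resulting lift. For fixed $x,y\in G$,
$$\Phi(x)^\top\Psi(y)=\frac1S\sum_s\tau\big(\mathbf U_{\bar x_s}^\top\mathbf V_{\bar y_s}\,\mathbf O_{s,a_s(y)}\mathbf O_{s,a_s(x)}^\top\big).$$

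Say that grid $s$ *cuts* the pair if $a_s(x)\ne a_s(y)$. Let $q$ be the fraction of grids that do so. If $\|x-y\|_\infty<w$, each coordinate is cut by at most one grid, so $q\le\ell/S\le\beta$. Otherwise $|f(x-y)|\le\beta$. In both cases $q\,|f(x-y)|\le\beta$.

If $s$ does not cut the pair, the product of the tags is $\mathbf I$ and $z_s(x)-z_s(y)=x-y$. The $s$-th term is then within $2\beta$ of $f(x-y)$.

If $s$ cuts the pair, the product of the tags has operator norm at most $1$, so the $\mathbf J$ part contributes at most $\beta$ in absolute value. Let $Z$ be $1/S$ times the sum of the contributions of the $\mathbf R$ parts over the cutting grids. Then
$$|\Phi(x)^\top\Psi(y)-f(x-y)|\le2\beta(1-q)+q\,|f(x-y)|+\beta q+|Z|\le3\beta+|Z|.$$
The grids have independent tags. Lemma A.1 and Chernoff's bound give
$$\mathbb P(|Z|>\beta)\le2\exp\Big(-\frac{\beta^2SDD'}{6\sigma^2}\Big).$$

Choose $D'=D+\lfloor6\sigma^2\log(2L^2/\delta)/(\beta^2SD)\rfloor$. A union bound over the $L^2$ pairs shows that the error is at most $4\beta=\varepsilon$ with probability at least $1-\delta$. The dimension satisfies
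$$r\le S\rho DD'\le\frac{6\rho\sigma^2}{\beta^2}\log\frac{2L^2}\delta+S\rho D^2.\tag{5}$$
The two parts of Theorem 4.2 now give (a) and (b). Finally, $\|\Phi(x)\|^2$ is the average of the numbers $\|\mathbf U_{\bar x_s}\|_{\tau,2}^2\le2c$, and likewise for $\Psi$. ∎

### A.3 The direct sum theorem

We use the following theorem of Pisier [24]. See also [23, Theorem 7.13 and its corollaries] and [5, Chapter 8].

**Theorem A.2 (Pisier).** *Let $\mathcal B\subset\mathbb R^r$ be an origin-symmetric convex body, and let $1/2<\alpha\le1$. There is an invertible linear map $\mathbf T$ such that, for every integer $1\le k\le r$, both $\mathbf T\mathcal B$ and its polar $(\mathbf T\mathcal B)^\circ$ can be covered by $2^k$ Euclidean balls of radius $C(\alpha-\frac12)^{-1/2}(r/k)^\alpha$.*

Consequently, for every integer $K\ge1$, some $\mathbf T$ allows both bodies to be covered by $2^K$ balls of a radius $\varrho$ with
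$$\varrho^2\le C\lambda\log(e+\lambda),\qquad\lambda=r/K.\tag{6}$$
For $K\le r$, take $\alpha=\frac12+\frac1{2\log(e+\lambda)}$. For $K>r$, take $\alpha=1$ and $k=r$. The volume bound then lets us cover each ball by $2^{K-r}$ balls whose radius is $6\cdot2^{-1/\lambda}\le C\sqrt\lambda$ times as large.

**Proof of Theorem 4.4, lower bound.** Let $r=\operatorname{rank}_\varepsilon(\mathbf I_M\otimes\mathbf A)$ and $\gamma=\gamma_2^{4\varepsilon}(\mathbf A)$. If $r=0$ then $\gamma=0$, so assume $r\ge1$. A rank factorization gives vectors in $\mathbb R^r$ with
$$\big|\mathbf p_{a,x}^\top\mathbf q_{a',y}-\mathbb I[a=a']\,\mathbf A_{xy}\big|\le\varepsilon\qquad(a,a'\in[M],\ x,y\in[n]),$$
where the $\mathbf p_{a,x}$ span $\mathbb R^r$. Let $\mathcal B=\operatorname{conv}\{\pm\mathbf p_{a,x}\}$. Every $\mathbf q_{a,y}$ lies in $2\mathcal B^\circ$.

Put $K=\lfloor\frac12\log_2M\rfloor$ and take $\mathbf T$ as in (6). Replace each $\mathbf p$ by $\mathbf T\mathbf p$ and each $\mathbf q$ by $\mathbf T^{-\top}\mathbf q$, which preserves the inner products. Now $2^K$ balls of radius $\varrho$ cover the vectors $\mathbf p$, and $2^K$ balls of radius $2\varrho$ cover the vectors $\mathbf q$.

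For each $x$, color $a\in[M]$ by a ball containing $\mathbf p_{a,x}$. For each $y$, color $a$ by a ball containing $\mathbf q_{a,y}$. In each of these $2n$ colorings, at most $(n+1)2^K$ indices lie in classes of size at most $n+1$. Since
$$2n(n+1)2^K\le4n^2\sqrt M<M,$$
some index $a$ lies in a class of size at least $n+2$ in every coloring.

For each $x$, choose $a'(x)\ne a$ in the class of $a$ for the coloring of $x$. For each $y$, choose $a''(y)$ in the class of $a$ for the coloring of $y$, different from $a$ and from all $n$ indices $a'(x)$. Define
$$\mathbf A'_{xy}=\big(\mathbf p_{a,x}-\mathbf p_{a'(x),x}\big)^\top\big(\mathbf q_{a,y}-\mathbf q_{a''(y),y}\big).$$
Of the four terms in this product, one is within $\varepsilon$ of $\mathbf A_{xy}$. The other three come from off-diagonal blocks. Hence $\|\mathbf A'-\mathbf A\|_{\max}\le4\varepsilon$.

The two factors have norms at most $2\varrho$ and $4\varrho$, so
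$$\gamma\le8\varrho^2\le C\lambda\log(e+\lambda).$$
Considering the cases $\lambda\ge\gamma$ and $\lambda<\gamma$ separately gives $\lambda\ge\gamma/(C\log(2+\gamma))$. Since $r=\lambda K$, the bound follows. ∎

**Proof of Theorem 4.4, upper bound.** Choose $\mathbf A'$ within $\varepsilon/2$ of $\mathbf A$ with $\gamma_2(\mathbf A')=\gamma_2^{\varepsilon/2}(\mathbf A)=:b$. If $b\le\varepsilon/2$, then $\|\mathbf A\|_{\max}\le\varepsilon$ and the approximate rank is zero. Assume $b>\varepsilon/2$.

Grothendieck's inequality [12] states that a matrix with $\gamma_2\le1$ lies in $K_G$ times the convex hull of the rank-one sign matrices, where $K_G<2$. Thus $\frac12\mathbf A'$ satisfies the hypothesis of Theorem 4.2 with this $b$. Take the lift from part (a) with $\beta=\varepsilon/8$.

Give each block $a\in[M]$ an independent tag, and use the features $D^{-1/2}\mathbf U_x\mathbf O_a$ and $D^{-1/2}\mathbf V_y\mathbf O_a$. On the diagonal blocks the error is at most $\beta$. Off the diagonal, the $\mathbf J$ part contributes at most $\beta$. By Lemma A.1, with positive probability all the $\mathbf R$ parts do too, in the dimension given by (5) with $S=1$, $L=Mn$ and $\delta=1/2$. Doubling the resulting matrix approximates $\mathbf I_M\otimes\mathbf A$ within $4\beta+\varepsilon/2=\varepsilon$. ∎

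### A.4 Optimal dimension of a decaying RPE

For a finite set $F\subset G$, let $\mathbf N_F=[f(x-y)]_{x,y\in F}$. The next lemma is an approximate form of the classical correspondence between translation-invariant Schur multipliers and Fourier transforms of measures; compare [6].

**Lemma A.3.** *If $f$ is a decaying RPE function and $0<\varepsilon_1<\varepsilon_2$, then $\sup_F\gamma_2^{\varepsilon_1}(\mathbf N_F)\ge c_{\varepsilon_2}(f)$.*

**Proof.** Suppose that $\sup_F\gamma_2^{\varepsilon_1}(\mathbf N_F)<\gamma<c_{\varepsilon_2}(f)$. In $C_0(G)$, the function $f$ is then at distance at least $\varepsilon_2$ from the convex set $\{\operatorname{Re}\check g:\|g\|_1\le\gamma\}$. The Hahn–Banach theorem gives a real measure $\nu$ of total variation $1$ with
$$\int f\,d\nu\ge\gamma\|\hat\nu\|_\infty+\varepsilon_2.\tag{7}$$

Fix $\varepsilon_3\in(\varepsilon_1,\varepsilon_2)$ and a cube $E\subset G$. Apply the supposition to a fine grid in $E$. By uniform continuity we obtain piecewise constant vector-valued functions $\mathbf p,\mathbf q$ on $E$, of norm at most $\sqrt\gamma$, with $|\mathbf p(x)^\top\mathbf q(y)-f(x-y)|\le\varepsilon_3$. Extend them by zero.

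Convolution with $\nu$ has norm $\|\hat\nu\|_\infty$ on $L^2(G)$. Therefore
$$\gamma\|\hat\nu\|_\infty\ge\frac1{|E|}\iint\mathbf p(y+z)^\top\mathbf q(y)\,dy\,d\nu(z)\ge\int f(z)\frac{|E\cap(E-z)|}{|E|}\,d\nu(z)-\varepsilon_3 .$$
As the cube grows, the right side tends to $\int f\,d\nu-\varepsilon_3$. This contradicts (7). ∎

**Proof of Theorem 4.5.** For the upper bound, take any $g$ with $\|f-\operatorname{Re}\check g\|_\infty\le\varepsilon/2$. Apply Theorem 4.3(a) to $\frac12\operatorname{Re}\check g$ with accuracy $\varepsilon/4$ and $\delta=1/2$, and double the result. Divide by $\log L$, let $L\to\infty$, and take the infimum over $g$.

For the lower bound, fix a finite $F$ and put $M=\lfloor L/|F|\rfloor$. Place $M$ translates of $F$ so far apart that $|f|\le\varepsilon/8$ on all differences between distinct translates. Then
$$r_\varepsilon(f,L)\ge\operatorname{rank}_{9\varepsilon/8}(\mathbf I_M\otimes\mathbf N_F).$$
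Apply Theorem 4.4 and let $L\to\infty$. Then take the supremum over $F$, using Lemma A.3 with $\varepsilon_1=9\varepsilon/2$ and $\varepsilon_2=5\varepsilon$. The function $\gamma\mapsto\gamma/\log(2+\gamma)$ is continuous and increasing, so the claim follows. ∎

### A.5 Lower bound for random Fourier features

**Proof of Theorem 4.6.** Put $c=c_{2\varepsilon}(f)$. By Lemma A.3 there is a finite $F$, which we may take to contain $0$, with $\gamma_2^\varepsilon(\mathbf N_F)\ge c/2$. Every mask of $\tilde f$ has factorization norm at most $\|\mu\|_1$. Accuracy on $F$ therefore forces $\|\mu\|_1\ge c/2$, and in particular $r\ge1$.

We use a standard grouping argument for lower tail estimates; compare [11]. Let $K=\min\{r,\lfloor\frac12\log_{24}L\rfloor\}$, and split $[r]$ into $K$ groups of size at most $2r/K$. Let $\vartheta_1,\dots,\vartheta_r$ be independent uniform phases. For a group $I$, the sum $Z_I=\sum_{j\in I}|\mu_j|\cos\vartheta_j$ is symmetric, with
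$$\mathbb EZ_I^2=\tfrac12\|\mu_I\|_2^2,\qquad \mathbb EZ_I^4\le3(\mathbb EZ_I^2)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(Z_I\ge\frac12\|\mu_I\|_2)\ge1/24$. Also $\|\mu_I\|_2\ge\|\mu_I\|_1\sqrt{K/(2r)}$. Thus, whenever $\|\mu\|_1\ge c/2$,
$$\mathbb P\Big(\sum_j|\mu_j|\cos\vartheta_j>\frac c6\sqrt{K/r}\Big)\ge24^{-K}\ge L^{-1/2}.\tag{8}$$

Complete $F$ with $L-|F|\ge L/2$ positions $m_i\mathbf e_1$, where the $m_i$ are independent and uniform in $\{H,\dots,2H\}$. For large $H$ we have $|f(m_i\mathbf e_1)|\le\varepsilon$, so accuracy requires $\tilde f(m_i\mathbf e_1)\le2\varepsilon$ for all $i$.

Almost surely, the number $1$ and the first coordinates of $\xi_1,\dots,\xi_r$ are rationally independent. Condition on such frequencies. By Weyl's equidistribution theorem, as $H\to\infty$ the values $\tilde f(m_i\mathbf e_1)$ converge in law to independent copies of the sum in (8).

Suppose $\frac c6\sqrt{K/r}\ge2\varepsilon$. By (8) and the reverse Fatou lemma, the upper limit as $H\to\infty$ of the probability of accuracy is at most $(1-L^{-1/2})^{L/2}<1/2$. This contradicts the hypothesis. Hence
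$$r>\frac{c^2K}{144\,\varepsilon^2}>K.$$
It follows that $K=\lfloor\frac12\log_{24}L\rfloor$, which proves the bound. ∎

### A.6 Local RPEs

**Proof of Corollary 4.7.** The Fourier transform of $f_v$ is a product of $\ell$ Dirichlet kernels, so $c=O((\log v)^\ell)$. The local data can be chosen with $w=v+1$ and $\log n=O(\log v)$. Theorem 4.3(b), with $\eta/\ell$ in place of $\eta$, gives the upper bound.

For the lower bound, take row positions $x+v\mathbf 1$ and column positions $y$, with $x,y\in[v]^\ell$. The resulting submatrix is $\mathbf A=\boldsymbol\Delta^{\otimes\ell}$, where $\boldsymbol\Delta_{ij}=\mathbb I[i\le j]$ for $i,j\in[v]$.

Following [15], we test against the Hilbert matrix $\mathbf H_{ij}=1/(j-i+\frac12)$, whose operator norm is at most $\pi$. Put
$$P=\langle\mathbf H,\boldsymbol\Delta\rangle=\sum_{d=0}^{v-1}\frac{v-d}{d+1/2}\ge\tfrac12v\log v .$$
The absolute values of the entries of $\mathbf H$ sum to at most $2P$. If $\|\mathbf A'-\mathbf A\|_{\max}\le4\varepsilon\le2^{-\ell-1}$, then
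$$\tfrac12P^\ell\le\langle\mathbf H^{\otimes\ell},\mathbf A'\rangle\le\pi^\ell v^\ell\,\gamma_2(\mathbf A').$$
Thus $c_{2\varepsilon}(f_v)\ge\gamma_2^{4\varepsilon}(\mathbf A)\ge\frac12\big(\frac{\log v}{2\pi}\big)^\ell$, which also proves the claim about $c_{2\varepsilon}(f_v)$.

Far-apart translates of these positions produce the submatrix $\mathbf I_M\otimes\mathbf A$ with $M=\lfloor L/(2v^\ell)\rfloor$. The hypothesis on $L$ gives $M>16v^{4\ell}$ and $M\ge\sqrt L$. Theorem 4.4 completes the proof. ∎

### A.7 Discussions on the theoretical results

An additive term in the upper bounds is unavoidable. A matrix of rank $r$ with entries bounded by $2$ has $\gamma_2\le2\sqrt r$ [18], so $\operatorname{rank}_\varepsilon(\mathbf N)\ge\gamma_2^\varepsilon(\mathbf N)^2/4$ for $\varepsilon\le1$. Theorem 4.3(b) shows that a polynomial additive term suffices for any exponent above $1$. We have not optimized its degree.

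Three gaps remain. The bounds in Theorems 4.4 and 4.5 differ by a logarithm of the norm. The lower bounds do not match the factor $\varepsilon^{-3}$ in the upper bounds. Finally, when the radius of a local RPE is polynomial in $L$, the additive term dominates. Our results therefore do not determine the approximate rank of the triangular matrix studied in [4].
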